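# A short proof of the identification of the multifractional function, with a corrected rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence of the estimator with which Benassi, Cohen and Istas identify the multifractional function $\alpha$ of a Gaussian process. The proof needs no estimate on the decay of covariances. Under their $C^1$ assumptions we obtain strong consistency at every $t\in(0,1)$. We obtain their mean square rates whenever $\alpha(t)\le 1-\frac12\min(\eta,\frac13)$, where $\eta$ is the decay exponent of the remainder in the modulation. Above this threshold those rates are false in general: with $N$ observations a term $N^{-4(1-\alpha(t))}$ must be added, and a counterexample shows that its exponent is sharp. The original rates hold for all values of $\alpha(t)$ if the time derivatives of the parameters are uniformly Hölder of order $1/6$.

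Key-words: Gaussian processes, multifractional function, quadratic variations, mean square error.

AMS classification: 60G15, 60G22, 62G05.

# 1 Introduction

The multifractional Brownian motions of Peltier and Lévy Véhel (1995) and Benassi *et al.* (1997) have a regularity $\alpha(t)$ that changes with time. Benassi, Cohen and Istas (1998), hereafter BCI, estimate $\alpha(t)$ in a wider Gaussian model by localizing the generalized quadratic variations of Istas and Lang (1997). Their Theorem 1 asserts strong consistency and gives a mean square rate. Its proof estimates the covariance of each pair of second differences, using lemmas on filtered white noises from Benassi *et al.* (1998).

Related results are due to Lacaux (2004), Coeurjolly (2005) and Bardet and Surgailis (2013). The last authors prove consistency and central limit theorems under a decay condition on correlations, which they check for multifractional Brownian motion by expanding the covariance. Mies and Wilkens (2025) obtain moment bounds for a truncated estimator in a different, Itô-type model, again using covariance decay.

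In this paper no individual off-diagonal covariance is estimated. We write the second differences as a stationary sequence plus an error. The stationary part has a bounded covariance matrix by Parseval's identity, and the error is controlled by a trace. An elementary lemma on the logarithm of a Gaussian quadratic form then bounds all moments of the estimation error. Both the almost sure convergence and the rate follow from this one bound.

The theorem of BCI cannot be proved exactly as stated, because its mean square assertion fails when $\alpha(t)$ is close to $1$. We prove its almost sure assertion in full, and for a wider range of bandwidths. We prove its mean square assertion for every pair $(\alpha(t),\eta)$ for which it is true, and give a corrected rate and a counterexample for all other pairs.

Several ingredients have earlier sources. Freezing the parameters is the strategy of Bertrand *et al.* (2013) for the increment ratio statistic. Viitasaari (2015) treats Gaussian quadratic variations through traces and matrix norms. Barvinok (2013, Lemma 2.1) uses concavity to bound the logarithm of a Gaussian quadratic form independently of the dimension. The extra term in our rate already appears for multifractional Brownian motion in Bardet and Surgailis (2013, Proposition 1), who also point out errors in earlier covariance expansions. None of these results is used in the proofs.

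Section 2 presents the model and the freezing estimate. Section 3 contains the theorem and its proof. Section 4, which that proof does not use, deals with values of $\alpha(t)$ above the threshold.

# 2 Multifractional Gaussian processes and local freezing

**Definition 1** *A multifractional Gaussian process (mGp) is a real centered Gaussian process $(X(s))_{s\in[0,1]}$ such that*

$$\mathbb E X(s)X(s')=\int_{\mathbb R}f(s,\lambda)\overline{f(s',\lambda)}\,d\lambda,\qquad f(s,\lambda)=\frac{(e^{is\lambda}-1)\,a(s,\lambda)}{|\lambda|^{1/2+\alpha(s)}}.$$

We use the following assumptions.

**A 1** *The function $\alpha:[0,1]\to(0,1)$ is $C^1$.*

**A 2** *The real function $a$ is $C^1$ in $s$, and $a$ and $\partial_sa$ are bounded on $[0,1]\times\mathbb R$. Moreover $a(s,\lambda)=a_\infty(s)+R(s,\lambda)$, where $a_\infty$ does not vanish and $|R(s,\lambda)|\le C|\lambda|^{-\eta}$ for some $\eta>0$.*

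Assumption A2 of BCI implies ours. Indeed, their $a_\infty$ is $C^1$, and their $R$ and $\partial_sR$ are continuous and $O(|\lambda|^{-\eta})$ uniformly in $s$, hence bounded. Their conditions on derivatives in $\lambda$ are not needed. Since $R(t,\cdot)$ is bounded, $\eta$ may be decreased. We take $\eta\le1$ in the proofs, which changes none of the stated bounds.

Fix $t\in(0,1)$ and $\beta\in(0,1)$. Let $N$ be a large even integer, let $M\in\{N/2,N\}$, and put

$$H=\alpha(t),\qquad \varepsilon=N^{-\beta},\qquad \delta=\varepsilon\log N+N^{-\eta}.$$

Constants do not depend on $N$, $M$ or the index $p$ below. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $\|\cdot\|_q$ for that of $L^q(\Omega)$, and $\|\cdot\|_F$ for the Frobenius norm of a matrix.

The set $\mathcal V_M=\{p\in\mathbb Z:|p/M-t|\le\varepsilon\}$ has $n=2\varepsilon M+O(1)$ elements. For $p\in\mathcal V_M$ let

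$$Y_p=M^H\Big(X\big(\tfrac{p+1}M\big)-2X\big(\tfrac pM\big)+X\big(\tfrac{p-1}M\big)\Big).$$

For large $N$ we have $1/M\le\varepsilon$, and all the times involved lie in $[t-2\varepsilon,t+2\varepsilon]\subset(0,1)$.

Set $b(s,\lambda)=a(s,\lambda)|\lambda|^{H-\alpha(s)}$ and, for a given $p$, abbreviate $b_k=b(\frac{p+k}M,Mu)$. The substitution $\lambda=Mu$ gives $\mathbb EY_pY_{p'}=\int K_p\overline{K_{p'}}\,du$, where $K_p=U_p+S_p+T_p$ and

$$
\begin{aligned}
U_p(u)&=a_\infty(t)\,e^{ipu}\varphi(u),\qquad\qquad \varphi(u)=(2\cos u-2)\,|u|^{-H-1/2},\\
S_p(u)&=(b_0-a_\infty(t))\,e^{ipu}\varphi(u),\\
T_p(u)&=|u|^{-H-1/2}\sum_{k=\pm1}(e^{i(p+k)u}-1)(b_k-b_0).
\end{aligned}
$$

Thus $U_p$ is the kernel of a second difference of a fractional Brownian motion. Its squared norm is the constant $\kappa=a_\infty^2(t)\|\varphi\|^2>0$.

**Proposition 1** *Under A1 and A2,*

$$\|S_p\|\le C\delta,\qquad \|T_p\|^2\le CN^{2H-2},\qquad |\langle U_p,T_p\rangle|\le C\delta .$$

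*Proof of Proposition 1*

Fix $0<\theta<\min(H,1-H)$ and put $m(u)=\max(|u|^\theta,|u|^{-\theta})$. Then

$$J=\int_{\mathbb R}\min(1,u^2)\,m(u)^2\,|u|^{-2H-1}\,du<\infty .$$

Let $|s-t|\le2\varepsilon$, so that $|\alpha(s)-H|\le L\varepsilon$ with $L=2\sup|\alpha'|$. We have

$$\partial_sb=(\partial_sa-\alpha'a\log|\lambda|)\,|\lambda|^{H-\alpha(s)},\tag{1}$$

so $|\partial_sb|\le C\ell(\lambda)$, where $\ell(\lambda)=(1+|\log|\lambda||)\,e^{L\varepsilon|\log|\lambda||}$. For large $N$ we have $\ell\le Cm$ and $\ell(M)\le C\log N$. Since $\ell(Mu)\le\ell(M)\ell(u)$, it follows that

$$|\partial_sb(s,\lambda)|\le Cm(\lambda),\qquad |\partial_sb(s,Mu)|\le C\,m(u)\log N.\tag{2}$$

As $b(t,\lambda)=a_\infty(t)+R(t,\lambda)$, the second bound in (2) gives $|b_0-a_\infty(t)|\le C\delta\,(m(u)+|u|^{-\eta})$. Now $|\varphi(u)|\le4\min(1,u^2)|u|^{-H-1/2}$, so $m\varphi$ and $|u|^{-\eta}\varphi$ are square integrable. Hence $\|S_p\|\le C\delta$.

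The same bound gives $|T_p(u)|\le CM^{-1}\log N\;m(u)|u|^{-H-1/2}$. Hence $|\langle U_p,T_p\rangle|\le CJM^{-1}\log N\le C\delta$.

Finally, return to the variable $\lambda=Mu$. The first bound in (2), together with $|e^{is\lambda}-1|\le2\min(1,|\lambda|)$ for $s\in[0,1]$, gives $\|T_p\|^2\le CJM^{2H-2}$. $\square$

# 3 Identification result

The localized variations and the estimator of BCI are

$$\mathbf V_{\varepsilon,M}(t)=\sum_{p\in\mathcal V_M}\Big(X\big(\tfrac{p+1}M\big)-2X\big(\tfrac pM\big)+X\big(\tfrac{p-1}M\big)\Big)^2,\qquad 
\hat\alpha_{\varepsilon,N}(t)=\frac12\Big(\log_2\frac{\mathbf V_{\varepsilon,N/2}(t)}{\mathbf V_{\varepsilon,N}(t)}+1\Big).$$

**Theorem 1** *Assume A1 and A2. Let $t\in(0,1)$ and $\varepsilon=N^{-\beta}$ with $0<\beta<1$.*

*(i) As $N\to\infty$, $\hat\alpha_{\varepsilon,N}(t)\to\alpha(t)$ almost surely, and for every $q\ge1$*

$$\|\hat\alpha_{\varepsilon,N}(t)-\alpha(t)\|_q=O\big(N^{-\beta}\log N+N^{-(1-\beta)/2}+N^{-\eta}+N^{-2(1-\alpha(t))}\big).\tag{3}$$

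*(ii) If $\beta=1/3$ and $\alpha(t)\le1-\frac12\min(\eta,\frac13)$, then*

$$\mathbb E(\hat\alpha_{\varepsilon,N}(t)-\alpha(t))^2=\begin{cases}O(N^{-2/3}\log^2N)&\text{if }\eta\ge1/3,\\ O(N^{-2\eta})&\text{if }\eta<1/3.\end{cases}\tag{4}$$

BCI state the almost sure convergence for $\beta<1/2$, and state (4) with no restriction on $\alpha(t)$. Proposition 3 below shows that the restriction cannot be weakened.

The only probabilistic estimate we need is the following lemma. Its second inequality is used only in Section 4.

**Lemma 1** *Let $Y$ be a centered Gaussian vector with covariance matrix $\Gamma\neq0$. Put $Q=|Y|^2/\operatorname{tr}\Gamma$ and $v=\|\Gamma\|_F/\operatorname{tr}\Gamma$. Then, for $q\ge1$,*

$$\|\log Q\|_q\le C_q\,v,\qquad |\mathbb E\log Q|\le Cv^2,$$

*where $C_q$ depends only on $q$ and $C$ is absolute.*

*Proof of Lemma 1*

Diagonalizing $\Gamma$, write $Q=\sum_j\mu_j\xi_j^2$ with independent standard normal $\xi_j$, where $\mu_j\ge0$, $\sum\mu_j=1$ and $\sum\mu_j^2=v^2$.

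For even $q$, expand $\mathbb E\big(\sum\mu_j(\xi_j^2-1)\big)^q$. The terms in which some index occurs exactly once vanish, and $\sum\mu_j^k\le v^k$ for $k\ge2$. Hence $\|Q-1\|_q\le C_qv$ for even $q$, and so for all $q\ge1$.

By concavity, $\sum\mu_j\log\xi_j^2\le\log Q\le\sum\mu_j\xi_j^2$. Since $\log\xi_1^2$ has all moments, Minkowski's inequality gives $\|\log Q\|_q\le C_q$.

Applying $\log x\le x-1$ to $x=Q$ and $x=1/Q$ gives

$$0\le Q-1-\log Q\le(Q-1)\log Q.\tag{5}$$

Thus $|\log Q|\le|Q-1|(1+|\log Q|)$, and the Cauchy–Schwarz inequality yields

$$\|\log Q\|_q\le\|Q-1\|_{2q}\,(1+\|\log Q\|_{2q})\le C_qv.$$

Taking expectations in (5) then gives $0\le-\mathbb E\log Q\le\|Q-1\|_2\|\log Q\|_2\le Cv^2$. $\square$

From now on $Y=(Y_p)_{p\in\mathcal V_M}$ and $\Gamma$ is its covariance matrix. Let $\tau$ be the maximum of $\|T_p\|^2$ over $p$ and both values of $M$. By Proposition 1, $\tau\le CN^{2H-2}$.

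**Proposition 2** *Under A1 and A2,*

$$\operatorname{tr}\Gamma=n\kappa+\sum_p\|T_p\|^2+O(n\delta),\qquad \|\Gamma\|_F\le C\big(\sqrt n+n(\delta^2+\tau)\big).$$

*Proof of Proposition 2*

By Proposition 1, $\|K_p\|^2=\|U_p+T_p\|^2+O(\delta)=\kappa+\|T_p\|^2+O(\delta)$. Summing over $p$ gives the trace.

Since $\varphi(u)^2\le C(1+|u|)^{-1-2H}$, the function $\sum_{k\in\mathbb Z}\varphi(u+2\pi k)^2$ is bounded. For a real vector $c=(c_p)$, Parseval's identity therefore gives

$$\Big\|\sum_pc_pU_p\Big\|^2=a_\infty^2(t)\int_{-\pi}^{\pi}\Big|\sum_pc_pe^{ipu}\Big|^2\sum_{k\in\mathbb Z}\varphi(u+2\pi k)^2\,du\le C|c|^2 .$$

Let $G$ be the positive semidefinite matrix with entries $\operatorname{Re}\langle S_p+T_p,S_{p'}+T_{p'}\rangle$. Then

$$c^\top\Gamma c=\Big\|\sum_pc_pK_p\Big\|^2\le 2C|c|^2+2c^\top Gc,$$

that is, $\Gamma\preceq2(CI+G)$. If $0\preceq P\preceq P'$, then $\operatorname{tr}P^2\le\operatorname{tr}PP'\le\operatorname{tr}P'^2$. Also $\|G\|_F\le\operatorname{tr}G$. Hence

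$$\|\Gamma\|_F\le2C\sqrt n+2\operatorname{tr}G,$$

and $\operatorname{tr}G=\sum_p\|S_p+T_p\|^2\le Cn(\delta^2+\tau)$ by Proposition 1. $\square$

*Proof of Theorem 1*

Put $Z_M=|Y|^2/(2\varepsilon M\kappa)$. Then $\mathbf V_{\varepsilon,M}(t)=2\varepsilon\kappa M^{1-2H}Z_M$, so

$$\hat\alpha_{\varepsilon,N}(t)-H=\frac{\log Z_{N/2}-\log Z_N}{2\log2}.\tag{6}$$

Proposition 2 and $n=2\varepsilon M+O(1)$ give

$$\mathbb EZ_M=1+O(n^{-1}+\delta+\tau),\qquad v=\frac{\|\Gamma\|_F}{\operatorname{tr}\Gamma}=O(n^{-1/2}+\delta^2+\tau).\tag{7}$$

Write $\log Z_M=\log\mathbb EZ_M+\log Q$ with $Q=|Y|^2/\operatorname{tr}\Gamma$, and apply Lemma 1. By (6) and (7),

$$\|\hat\alpha_{\varepsilon,N}(t)-H\|_q\le C_q\big(\delta+(N\varepsilon)^{-1/2}+\tau\big).\tag{8}$$

Since $\tau\le CN^{2H-2}$, this proves (3).

The right side of (3) is $O(N^{-\gamma})$ for some $\gamma>0$ independent of $q$. For $q>1/\gamma$, the sum over large even $N$ of $|\hat\alpha_{\varepsilon,N}(t)-H|^q$ has finite expectation. Its terms therefore tend to $0$ almost surely.

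For (ii), take $q=2$ and $\beta=1/3$ in (3). The hypothesis on $\alpha(t)$ says exactly that $2(1-H)\ge\min(\eta,1/3)$, and (4) follows. $\square$

# 4 Large values of the multifractional function

The last term of (3) comes from the second differences of the parameters. To see this, write

$$|u|^{H+1/2}\,T_p(u)=(e^{i(p-1)u}-1)(b_1-2b_0+b_{-1})+2ie^{ipu}\sin u\,(b_1-b_0).$$

By (2), the part of $T_p$ coming from the last product has norm at most $CJ^{1/2}M^{-1}\log N\le C\delta$. Put $s=p/M$, $h=1/M$ and $\Delta b(s,\lambda)=b(s+h,\lambda)-2b(s,\lambda)+b(s-h,\lambda)$. Since $\|T_p\|$ is bounded,

$$\|T_p\|^2=M^{2H}\int_{\mathbb R}\frac{|e^{i(s-h)\lambda}-1|^2\,|\Delta b(s,\lambda)|^2}{|\lambda|^{2H+1}}\,d\lambda+O(\delta).\tag{9}$$

The second differences of a $C^1$ function can be almost as large as $h$. This gives the counterexample.

**Proposition 3** *Let $5/6<H<1$ and $\beta=1/3$. There is an mGp with $\alpha\equiv H$, $R\equiv0$ and $a_\infty$ positive and $C^1$ such that, for each $t\in(0,1)$, there is $c>0$ with*

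$$\mathbb E(\hat\alpha_{\varepsilon,N}(t)-H)^2\ge c\,\frac{N^{-4(1-H)}}{\log^4N}\quad\text{for infinitely many even }N.$$

*This process satisfies the assumptions of BCI for every $\eta>0$, and it violates (4) whenever $H>1-\frac12\min(\eta,\frac13)$.*

*Proof of Proposition 3*

Let $N_j=2^{2^j}$ and

$$a(s,\lambda)=a_\infty(s)=2+\sum_{k\ge1}\frac{\cos(\pi N_ks)}{2^kN_k}.$$

The differentiated series converges uniformly, so $a_\infty$ is $C^1$. It is also positive. The process is $a_\infty$ times a fractional Brownian motion, and $b=a_\infty$. We take $\eta=1$, so that $\delta=O(N^{-1/3}\log N)$.

Let $N=N_j$, and consider the series on the grid of mesh $1/M$.

- The terms with $k>j$ are constant.
- The terms with $k<j$ contribute at most $\pi^2h^2N_{j-1}=O(N^{-3/2})$ to $\Delta b$.
- The term $k=j$ is constant if $M=N/2$. If $M=N$, it equals $(-1)^p/(N\log_2N)$, and its second difference has modulus $4/(N\log_2N)$.

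Put

$$w_N=16\,c_H\,t^{2H}\frac{N^{2H-2}}{(\log_2N)^2},\qquad c_H=\int_{\mathbb R}\frac{|e^{i\lambda}-1|^2}{|\lambda|^{2H+1}}\,d\lambda .$$

Since $H>5/6$, we have $\delta=o(w_N)$. By (9), uniformly in $p$, $\|T_p\|^2=(1+o(1))w_N$ for $M=N$, and $\|T_p\|^2=o(w_N)$ for $M=N/2$. As $n^{-1}=o(w_N)$, Proposition 2 gives

$$\log\mathbb EZ_N=(1+o(1))\,w_N/\kappa,\qquad \log\mathbb EZ_{N/2}=o(w_N).$$

By Lemma 1 and (7),

$$\mathbb E\log Z_M-\log\mathbb EZ_M=O(N^{-2/3}+N^{4H-4})=o(w_N).$$

Hence (6) gives $\mathbb E\hat\alpha_{\varepsilon,N}(t)-H\sim-w_N/(2\kappa\log2)$ along $N=N_j$. The mean square error is at least the square of this bias, which proves the lower bound.

If $H>1-\frac12\min(\eta,\frac13)$, then $4(1-H)<2\min(\eta,\frac13)$, and the lower bound is incompatible with (4). $\square$

Slightly more smoothness removes the restriction.

**Proposition 4** *Assume A1 and A2, and suppose that $\alpha'$ and $\partial_sa(\cdot,\lambda)$ are Hölder of order $1/6$, uniformly in $\lambda$. If $\beta=1/3$, then (4) holds at every $t\in(0,1)$, whatever the value of $\alpha(t)$.*

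*Proof of Proposition 4*

By (1), the function $\partial_sb(\cdot,\lambda)$ is Hölder of order $1/6$ on $[t-2\varepsilon,t+2\varepsilon]$, with constant at most $C(1+|\log|\lambda||)\ell(\lambda)\le Cm(\lambda)$. Therefore

$$|\Delta b(s,\lambda)|=\Big|\int_0^h\big(\partial_sb(s+y,\lambda)-\partial_sb(s+y-h,\lambda)\big)\,dy\Big|\le Ch^{7/6}m(\lambda).$$

By (9), $\tau\le C(JN^{2H-7/3}+\delta)\le C(N^{-1/3}+\delta)$. Inserting this in (8) with $q=2$ gives (4). $\square$

## References

- BARDET, J.-M. and SURGAILIS, D. (2013). Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl.* **123** 1004–1045. Numbering as in arXiv:1010.2895.
- BARVINOK, A. (2013). Convexity of the image of a quadratic map via the relative entropy distance. arXiv:1305.0243.
- BENASSI, A., COHEN, S. and ISTAS, J. (1998). Identifying the multifractional function of a Gaussian process. *Statist. Probab. Lett.* **39** 337–345. Statements are quoted from the version dated October 3, 1997.
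- BENASSI, A., COHEN, S., ISTAS, J. and JAFFARD, S. (1998). Identification of filtered white noises. *Stochastic Process. Appl.* **75** 31–49.
- BENASSI, A., JAFFARD, S. and ROUX, D. (1997). Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana* **13** 19–90.
- BERTRAND, P. R., FHIMA, M. and GUILLIN, A. (2013). Local estimation of the Hurst index of multifractional Brownian motion by increment ratio statistic method. *ESAIM Probab. Stat.* **17** 307–327.
- COEURJOLLY, J.-F. (2005). Identification of multifractional Brownian motion. *Bernoulli* **11** 987–1008. Erratum: **12** (2006) 381.
- ISTAS, J. and LANG, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* **33** 407–436.
- LACAUX, C. (2004). Real harmonizable multifractional Lévy motions. *Ann. Inst. H. Poincaré Probab. Statist.* **40** 259–277.
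- MIES, F. and WILKENS, B. (2025). Rough Hurst function estimation. arXiv:2511.10103.
- PELTIER, R. and LÉVY VÉHEL, J. (1995). Multifractional Brownian motion: definition and preliminary results. INRIA Research Report 2645.
- VIITASAARI, L. (2015). Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences. arXiv:1502.01370.
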